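\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The speed of parallel Dykstra splitting]{How fast can parallel Dykstra splitting be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang parallelized Dykstra splitting for $r$ convex functions by breaking the quadratic term into pieces. We determine the speed of this framework up to logarithmic factors. On every instance, one processor following a deterministic schedule obtains a fraction $1-\varepsilon$ of the best dual increase possible in $k$ parallel rounds, using $\tilde O(k/\varepsilon+r\sqrt{k/\varepsilon})$ proximal evaluations. For $p\le r/2$ processors, we give a fixed schedule whose error after $n$ sweeps is $O(r/n^2+p\log^2(r/p)/n)$ times the squared dual radius, and we show that no deterministic schedule beats $r/n^2+p/n$. In the long run, then, splitting the quadratic gives almost no parallel speedup, but it replaces random sampling. Both schedules hold $O(\log r)$ pieces in reserve and average them in at dyadic times.
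\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space, $x_0\in X$, and $h_1,\dots,h_r:X\to\mathbb R\cup\{\infty\}$ are proper closed convex functions whose domains have a common point. We study
\[
(P)\qquad \alpha:=\min_{x\in X}\ \tfrac12\|x-x_0\|^2+\sum_{i=1}^r h_i(x)
\]
through its Fenchel dual
\[
(D)\qquad \sup_{z\in X^r}\ F(z):=\tfrac12\|x_0\|^2-\tfrac12\|x(z)\|^2-\sum_{i=1}^r h_i^*(z_i),\qquad x(z):=x_0-\sum_{i=1}^r z_i .
\]
If $x^*$ solves $(P)$, the Fenchel--Young inequality gives
\begin{equation}\label{eq:gap}
\tfrac12\|x(z)-x^*\|^2\le\alpha-F(z).
\end{equation}
Each $h_i$ belongs to an agent who can evaluate its proximal mapping.

Dykstra's algorithm \cite{Dyk83,BD86} maximizes $F$ over one block at a time in cyclic order \cite{Han88,GM89}. In the product space formulation \cite{Pie84}, all agents work at once and their outputs are averaged. A third option is to sample the block at random. When the dual level sets are bounded, all three have $O(1/n)$ rates (see for example \cite{BT09,RT14,HWRL17}), but their dependence on $r$ differs greatly.

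This is already visible for $r$ hyperplanes. Let $\sigma$ be the least positive eigenvalue of the Gram matrix of their unit normals. To halve the error, random sampling needs $O(r/\sigma)$ projections \cite{SV09}, the product space formulation needs $O(r^2/\sigma)$, and the cyclic order can need $\Omega(r^3/\sigma)$ \cite{SY21}. Sun and Ye \cite[Section 1.3]{SY21} asked whether some deterministic coordinate method comes close to the randomized one.

Pang \cite{Pan17} wrote the quadratic in $(P)$ as a sum of multiples of itself, so that different agents can work on different pieces at the same time. This gives a large family of dual ascent methods that contains the three above. His aims were to put idle agents to use and to avoid random sampling, and he proved convergence without a constraint qualification. Rates for related distributed methods are in \cite{Pan18}. These papers do not say which member of the family is fastest, or how much the extra agents help.

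\subsection{Contributions of this paper}

We answer both questions for methods that use one $h_i$ in each subproblem. The notation $\tilde O$ hides logarithmic factors.

First, we find the worst case complexity with $p$ processors. Let $R$ be the radius of the dual level set and let $\kappa=rR^2/\varepsilon$ be large. A fixed schedule with no problem dependent parameters reaches accuracy $\varepsilon$ in
\[
O\Big(\kappa\log^2\frac{2r}{p}+\frac rp\sqrt\kappa\Big)
\]
rounds (Theorem \ref{thm:fixed}). Every deterministic schedule needs $\Omega(\kappa+\frac rp\sqrt\kappa)$ rounds (Section \ref{sec:lower}). The product space formulation needs $r\kappa/p$. For hyperplanes and $p=1$, we halve the error with $O(\frac r\sigma\log^2r+r\sqrt{r/\sigma})$ projections. When $1/\sigma\ge r$, this is the randomized bound up to a factor $\log^2r$, which answers the question of Sun and Ye in that range if the quadratic may be split.

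Second, we compare schedules on each instance separately. Take the best run of $k$ rounds, with all $r$ agents active and with moves chosen in full knowledge of the problem. One processor following a deterministic adaptive schedule obtains a fraction $1-\varepsilon$ of its dual increase with $\tilde O(k/\varepsilon+r\sqrt{k/\varepsilon})$ evaluations (Theorem \ref{thm:instance}). The competing run may use $rk$ evaluations. Neither $k$ nor $r\sqrt k$ can be removed from our bound.

Methods with extrapolation lie outside this framework. They attain $O(\frac rp\sqrt\kappa)$ for all $\kappa$ \cite{BT09,CP15}, which is optimal among deterministic methods \cite{WS16}. Our fixed schedule matches them by plain dual ascent up to $\kappa\approx(r/p)^2$, and the lower bound shows that the framework cannot follow them further.

Several tools are borrowed. The dyadic decomposition is the one in the Rademacher--Menshov inequality, and averaging with a slowly updated copy of the iterate appears in \cite{ZLHB19}. Our fixed order resembles the sample spaces of \cite{AGHP92}. Ordering a pass by vector balancing is used in \cite{LGD22}. The polynomial potential and the multiplicative step sizes of Section \ref{sec:instance} are adapted from online learning \cite{CL06}. One lower bound adapts the chain of \cite{WS16}, and the other turns the $O(\sqrt n)$ growth estimate of \cite{BD86,GM89,Pan17} into an obstruction. We have not optimized any constants.

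\section{Algorithm description}

For $z\in X^r$, write $\|z\|^2=\sum_i\|z_i\|^2$ and $\|z\|_1=\sum_i\|z_i\|$. By adding zero functions, we assume that $r\ge2$ is a power of two. We fix a starting point $z^0$ with $F(z^0)>-\infty$. The letter $C$ denotes absolute constants.

\subsection{Schedules}

A \emph{state} consists of a dual vector $z$ and finitely many \emph{pieces} $(\lambda_j,x_j)$, with masses $\lambda_j>0$ and points $x_j\in X$, such that
\[
\textstyle\sum_j\lambda_j=1\quad\text{and}\quad\sum_j\lambda_jx_j=x(z).
\]
Piece $j$ stands for the function $\frac{\lambda_j}2\|\cdot-x_0\|^2$ with dual variable $\lambda_j(x_j-x_0)$. The dual objective of \cite[Section 2]{Pan17} is then
\[
\tilde F=\tfrac12\|x_0\|^2-\tfrac12\textstyle\sum_j\lambda_j\|x_j\|^2-\sum_ih_i^*(z_i).
\]
We have $\tilde F\le F(z)$, with equality when all $x_j$ coincide. There are three moves.
\begin{itemize}
\item \emph{Splitting} divides a piece into several pieces with the same point.
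\item \emph{Merging} replaces several pieces by one piece at their barycenter. \emph{Averaging} is merging followed by splitting into the original masses.
\item A \emph{proximal move} of agent $i$ on piece $j$ replaces $x_j$ by $y$ and $z_i$ by $z_i+\Delta$, where $y=\prox_{h_i/\lambda_j}(x_j+z_i/\lambda_j)$ and $\Delta=\lambda_j(x_j-y)$. Equivalently,
\begin{equation}\label{eq:prox}
y=x_j-\Delta/\lambda_j\in\partial h_i^*(z_i+\Delta).
\end{equation}
\end{itemize}
Averaging and proximal moves are exact block maximizations of $\tilde F$. Unlike \cite{Pan17}, we let the masses change, and we exclude blocks containing several $h_i$.

A \emph{round} consists of at most $p$ proximal moves, by distinct agents on distinct pieces, with any splitting and merging before and after. A \emph{run} is a sequence of rounds starting from $z^0$ with a single piece. A \emph{schedule} is a rule for choosing the moves. It may read the state and the value $F(z)$. It may also return to an earlier state, in which case the undone moves still count toward its cost. It is \emph{deterministic} if its choices depend only on what it has read.

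\begin{prop}\label{prop:ascent}
(Ascent and a speed limit)
\begin{enumerate}
\item[(a)] A proximal move raises $\tilde F$ by at least $\|\Delta\|^2/(2\lambda_j)$. Merging pieces with barycenter $u$ raises $\tilde F$ by $\frac12\sum_j\lambda_j\|x_j-u\|^2$, summed over those pieces.
\item[(b)] If a run of $k$ rounds ends at $\bar z$, then, whatever $p$ is,
\begin{equation}\label{eq:speed}
\|\bar z-z^0\|_1^2\le2k\,\big(F(\bar z)-F(z^0)\big).
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:prox}, $h_i^*(z_i)-h_i^*(z_i+\Delta)\ge\lambda_j\ip{y}{y-x_j}$. Adding $\frac{\lambda_j}2(\|x_j\|^2-\|y\|^2)$ gives $\frac{\lambda_j}2\|x_j-y\|^2$. The claim on merging is the variance identity. For (b), the proximal moves use total mass at most $k$, so $(\sum\|\Delta\|)^2\le k\sum\|\Delta\|^2/\lambda$. Now apply (a).
\end{proof}

Expanding the squares shows that, for $z,\bar z\in\operatorname{dom}F$ and $c\in X$,
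\begin{equation}\label{eq:basic}
F(\bar z)-F(z)\le\sum_i\big[h_i^*(z_i)-h_i^*(\bar z_i)-\ip c{z_i-\bar z_i}\big]+\tfrac12\|x(z)-c\|^2 .
\end{equation}
(The two sides differ by $\frac12\|x(\bar z)-c\|^2$.)

A \emph{product space iteration} gives each agent a piece of mass $1/r$, makes the $r$ proximal moves, and merges. Suppose it takes $z$ to $z^+=z+\Delta$. Apply \eqref{eq:basic} to $z^+$ with $c=x(z)$, and use \eqref{eq:prox} and $\|\sum_i\Delta_i\|^2\le r\|\Delta\|^2$. This gives
\begin{equation}\label{eq:product}
F(\bar z)-F(z^+)\le\tfrac r2\big(\|z-\bar z\|^2-\|z^+-\bar z\|^2\big)\le r\|\Delta\|\,\|z-\bar z\| .
\end{equation}

\subsection{Sweeps with reserves}

Let $q=2^d$ with $d\ge1$, and put
\[
\mu_j=\frac1{4d}+\frac1{4j(j+1)}\quad(1\le j\le d),\qquad \mu_0=1-\sum_{j=1}^d\mu_j>\frac12 .
\]

\begin{alg}\label{alg:sweep}
(One sweep)

01\quad Split into a \emph{carrier} of mass $\mu_0$ and \emph{reserves} of masses $\mu_1,\dots,\mu_d$, all at $u_0=x(z)$.

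02\quad For $s=0,\dots,q-1$

03\qquad Split \emph{workers} off the carrier, make proximal moves on them, and merge them back.

04\qquad Average the carrier with all reserves $j$ such that $2^{d-j}$ divides $s+1$. Call the resulting point $u_{s+1}$.

05\quad End for
\end{alg}

The last averaging involves every piece. Hence $u_q=x(z^+)$ for the new dual vector $z^+$, and $F$ does not decrease from one sweep to the next.

Let $\mathcal D_j$ be the partition of $\{0,\dots,q-1\}$ into $2^j$ intervals of equal length. For $I=\{a,\dots,b-1\}$, let $\delta(I)=u_b-u_a$. Define
\[
\bar u=\frac1q\sum_{s=0}^{q-1}u_s,\qquad V=\sum_{j=1}^d\mu_j\sum_{I\in\mathcal D_j}\|\delta(I)\|^2 .
\]
At the end of each $I\in\mathcal D_j$, reserve $j$ moves by $\delta(I)$. So Proposition \ref{prop:ascent}(a) gives
\begin{equation}\label{eq:gain}
V+\sum\|\Delta\|^2/\lambda\le2\big(F(z^+)-F(z)\big),
\end{equation}
where the sum is over the proximal moves of the sweep. This is the purpose of the reserves: a drift of the carrier on any time scale produces dual ascent.

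\begin{prop}\label{prop:chain}
(Chaining) We have $\|u_s-\bar u\|\le4d\sqrt V$ for $s<q$, and $\|u_q-\bar u\|\le8\sqrt V$. If $v_0,\dots,v_{q-1}\in X$ have mean $\bar v$ and $v(I):=\sum_{s\in I}(v_s-\bar v)$, then
\begin{equation}\label{eq:chain}
\Big|\sum_{s=0}^{q-1}\ip{v_s}{u_s-\bar u}\Big|^2\le V\sum_{j=1}^d\frac1{\mu_j}\sum_{I\in\mathcal D_j}\|v(I)\|^2 .
\end{equation}
\end{prop}
\begin{proof}
Call $I\in\mathcal D_j$ a left interval if it is the left half of a member of $\mathcal D_{j-1}$, and let $I'$ be the other half. For $s<q$, the binary expansion of $s$ gives
\begin{equation}\label{eq:dyadic}
u_s-u_0=\sum_{I\text{ left},\ s\in I'}\delta(I),
\end{equation}
with at most one term for each $j$. Since $\sum_{j\ge1}1/\mu_j\le4d^2$, we get $\|u_s-u_0\|\le2d\sqrt V$, and the first claim follows.

Averaging \eqref{eq:dyadic} over $s$ gives weight $2^{-j}$ to each of the $2^{j-1}$ left intervals of $\mathcal D_j$. So $\|\bar u-u_0\|^2\le V\sum_j2^{-j-1}\cdot4j(j+1)\le16V$. Also $\|u_q-u_0\|^2\le2V/\mu_1\le16V$. This proves the second claim.

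Finally, $\sum_s\ip{v_s}{u_s-\bar u}=\sum_s\ip{v_s-\bar v}{u_s-u_0}=\sum_{I\text{ left}}\ip{v(I')}{\delta(I)}$, and \eqref{eq:chain} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A fixed schedule for $p$ processors}

Let $p\le r/2$ be a power of two, and let $q=r/p=2^d$. Divide the agents into groups $G_a$ of size $p$, indexed by the elements $a$ of the field $\mathbb F_q$. Fix a generator $\beta$ of $\mathbb F_q^\times$.

\begin{lem}\label{lem:basis}
(A well spread basis) There is a basis $b_1,\dots,b_d$ of $\mathbb F_q$ over $\mathbb F_2$ whose spans $H_j=\operatorname{span}(b_1,\dots,b_j)$ satisfy, for all $1\le j\le d$ and every set $W$ of $N$ consecutive integers,
\[
\#\{n\in W:\beta^n\in H_j\}\le48\cdot2^jN/q+24\cdot2^{2j/3}.
\]
\end{lem}
\begin{proof}
For each $j$, cut the cycle $\beta^0,\dots,\beta^{q-2}$ into at most $2\cdot2^{j/3}$ arcs of length $L_j=\lceil2^{-j/3}(q-1)\rceil$, one of which may be shorter. Choose the basis uniformly at random. Any two distinct nonzero combinations of the $b_i$ then form a uniformly random pair of distinct nonzero elements. So the number $Y$ of points of $H_j$ in a given arc satisfies
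\[
\operatorname{Var}Y\le\mathbb EY\le(2^j-1)L_j/(q-1)\le2\cdot2^{2j/3}.
\]
By Chebyshev's inequality, $Y>8\cdot2^{2j/3}$ has probability at most $2^{-2j/3}/18$. The sum over all $j$ and all arcs is at most $\frac19\sum_{j\ge1}2^{-j/3}<\frac12$. Fix a basis for which none of these events occurs. Any $L_j$ consecutive powers of $\beta$ are distinct and meet at most three arcs, and $W$ is covered by at most $1+2N2^{j/3}/q$ stretches of length $L_j$.
\end{proof}

The basis depends only on $q$ and is chosen once. With $\Tr:\mathbb F_q\to\{0,1\}$ the trace, the place of group $a$ in sweep $n$ is
\[
s_n(a)=\sum_{j=1}^d\Tr(\beta^nb_ja)\,2^{d-j}.
\]
This is a bijection onto $\{0,\dots,q-1\}$ because the trace form is nondegenerate. Put $\Gamma(N)=2^{15}(pd^2N+r)$.

\begin{alg}\label{alg:fixed}
(Fixed schedule) Let $N_l\ge2^{11}$ be integers and let $0<\theta_l\le2^{-12}$.

01\quad Perform one product space iteration, and count it as sweep $1$.

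02\quad For stages $l=1,2,\dots$

03\qquad Set $\lambda=\theta_lN_l/\Gamma(N_l)$ and perform the next $N_l$ sweeps. In step $s_n(a)$ of sweep $n$, each agent of $G_a$ makes a proximal move on its own worker of mass $\lambda$.

04\quad End for
\end{alg}

Note that $p\lambda<\mu_0$. Each sweep takes $r/p$ rounds and calls each agent once.

\section{Convergence of the fixed schedule}

Let $z^n$ be the dual vector after sweep $n$ of Algorithm \ref{alg:fixed}, let $Z^*$ be the set of maximizers of $F$, and put
\[
\phi_n=\frac r{n^2}+\frac{p\log_2^2(r/p)}n,\qquad R=\sup\{\dist(z,Z^*):F(z)\ge F(z^0)\}.
\]

\begin{thm}\label{thm:fixed}
(Rates of the fixed schedule)
\begin{enumerate}
\item[(i)] Let $N_l=2^{10+l}$ and $\theta_l=2^{-12}$. If $Z^*\ne\emptyset$, then $\alpha-F(z^n)\le C\phi_nR^2$.
\item[(ii)] Let $N_l=2^{10+l}$ and $\theta_l=2^{-12}l^{-2}$. Then for every $\bar z\in X^r$,
\[
F(\bar z)-F(z^n)\le C\phi_n\log^2(2n)\,\|\bar z-z^0\|^2 .
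\]
\item[(iii)] With either choice, $x(z^n)\to x^*$ in norm, even if $Z^*=\emptyset$.
\item[(iv)] Suppose $\sigma>0$ and $\frac\sigma2\dist(z,Z^*)^2\le\alpha-F(z)$ whenever $F(z)\ge F(z^0)$. If $\theta_l=2^{-12}$ and $N_l\ge C(1+\sqrt{r/\sigma}+pd^2/\sigma)$, then stage $l$ at least halves $\alpha-F$.
\end{enumerate}
\end{thm}

\subsection{Proof of convergence}

We attach the index $n$ to the quantities of sweep $n$. Define $e^n\in X^r$ by $e_i^n=u^n_{s_n(a)}-\bar u^n$ for $i\in G_a$. This is the difference between the point that agent $i$ sees and the mean point of the sweep. A single $e^n$ can be large, but these vectors cancel over time.

\begin{prop}\label{prop:cancel}
(Cancellation) For any set $W$ of at most $N$ consecutive sweeps of a stage,
$\big\|\sum_{n\in W}e^n\big\|^2\le\Gamma(N)\sum_{n\in W}V_n$.
\end{prop}
\begin{proof}
Let $w\in X^r$. Let $v_a$ be $\sum_{i\in G_a}w_i$ minus the mean of these $q$ sums. Then $\sum_av_a=0$ and $\sum_a\|v_a\|^2\le p\|w\|^2$. Put $v_n(I)=\sum_{a:s_n(a)\in I}v_a$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
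\begin{equation}\label{eq:cancel}
\Big|\sum_{n\in W}\ip{e^n}w\Big|^2\le\Big(\sum_{n\in W}V_n\Big)\sum_{j=1}^d\frac1{\mu_j}\sum_{n\in W}\sum_{I\in\mathcal D_j}\|v_n(I)\|^2 .
\end{equation}
Let $\hat v(\xi)=\sum_a(-1)^{\Tr(\xi a)}v_a$. Then $\hat v(0)=0$ and $\sum_\xi\|\hat v(\xi)\|^2\le qp\|w\|^2$. The interval of $\mathcal D_j$ containing $s_n(a)$ is specified by the bits $\Tr(\beta^nb_1a),\dots,\Tr(\beta^nb_ja)$. So Parseval's identity on $\mathbb F_2^j$ gives
\[
\sum_{I\in\mathcal D_j}\|v_n(I)\|^2=2^{-j}\sum_{\xi\in\beta^nH_j}\|\hat v(\xi)\|^2 .
\]
An element $\xi=\beta^c$ lies in $\beta^nH_j$ exactly when $\beta^{c-n}\in H_j$. Lemma \ref{lem:basis} bounds the number of such $n\in W$, so
\[
\sum_{n\in W}\sum_{I\in\mathcal D_j}\|v_n(I)\|^2\le(48N+24\cdot2^{-j/3}q)\,p\|w\|^2 .
\]
Insert this in \eqref{eq:cancel}, and use $\sum_j1/\mu_j\le4d^2$ and $\sum_j2^{-j/3}/\mu_j\le4\sum_jj(j+1)2^{-j/3}<724$.
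\end{proof}

\begin{prop}\label{prop:stage}
(One stage) Suppose a stage with parameters $N,\theta,\lambda$ takes $z$ to $z^+$. Let $\tau=\lambda N$ and $D=F(z^+)-F(z)$. For every $\bar z\in\operatorname{dom}F$,
\begin{equation}\label{eq:stage}
2\tau\big(F(\bar z)-F(z^+)\big)+\|z^+-\bar z\|^2\le(1+16\theta)\|z-\bar z\|^2+\tfrac14\tau D .
\end{equation}
\end{prop}
\begin{proof}
Let $\Delta^n=z^n-z^{n-1}$. By \eqref{eq:prox}, $\bar u^n+e_i^n-\Delta_i^n/\lambda\in\partial h_i^*(z_i^n)$. Apply \eqref{eq:basic} with $c=\bar u^n$, and use Proposition \ref{prop:chain} for the last term. We get
\[
F(\bar z)-F(z^n)\le\ip{e^n-\Delta^n/\lambda}{z^n-\bar z}+32V_n .
\]
We have $F(z^n)\le F(z^+)$ and $-2\ip{\Delta^n}{z^n-\bar z}\le\|z^{n-1}-\bar z\|^2-\|z^n-\bar z\|^2$. By \eqref{eq:gain}, $\sum_nV_n\le2D$ and $\sum_n\|\Delta^n\|\le\sqrt{2\tau D}$, where the sums are over the stage. So the left side of \eqref{eq:stage} is at most
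\[
\|z-\bar z\|^2+2\lambda\sum_n\ip{e^n}{z^n-\bar z}+128\lambda D .
\]
Summation by parts and Proposition \ref{prop:cancel} give
\begin{align*}
\sum_n\ip{e^n}{z^n-\bar z}&=\Big\langle\sum_ne^n,z-\bar z\Big\rangle+\sum_m\Big\langle\sum_{n\ge m}e^n,\Delta^m\Big\rangle\\
&\le\sqrt{2\Gamma(N)D}\,\big(\|z-\bar z\|+\sqrt{2\tau D}\big).
\end{align*}
Since $\lambda^2\Gamma(N)=\theta\tau$, the product of this bound with $2\lambda$ is
\[
2\sqrt{2\theta\tau D}\,\|z-\bar z\|+4\sqrt\theta\,\tau D\le16\theta\|z-\bar z\|^2+\big(\tfrac18+\tfrac1{16}\big)\tau D .
\]
Lastly, $128\lambda D\le\tau D/16$ because $N\ge2^{11}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\tau_l=\theta_lN_l^2/\Gamma(N_l)$. Regard sweep $1$ as stage $0$, with $\tau_0=1/r$ and $\theta_0=1$. In cases (i) and (ii), $\tau_l\le4\tau_{l-1}$ for all $l\ge1$. If $l$ is the last stage completed after $n$ sweeps, then either $l=0$ and $n\le2^{11}$, or $N_l\le n<4N_l$. In both cases
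\begin{equation}\label{eq:tau}
1/\tau_l\le C\phi_n/\theta_l\quad\text{and}\quad l\le\log_2n .
\end{equation}

\textbf{Proof of (i):} Let $a_l$ be $\tau_l$ times the gap $\alpha-F$ after stage $l$. In each stage, take $\bar z$ to be the point of $Z^*$ nearest to the start of that stage. Then \eqref{eq:product} gives $a_0\le R^2/2$, and \eqref{eq:stage} gives $2a_l\le2R^2+a_{l-1}$. Hence $a_l\le2R^2$. Now use \eqref{eq:tau}.

\textbf{Proof of (ii):} We may assume $F(z^n)<F(\bar z)$. Let $P_l$ be the value of $2\tau_l(F(\bar z)-F(z))+\|z-\bar z\|^2$ after stage $l$. For the stages completed so far, \eqref{eq:product} and \eqref{eq:stage} give
\begin{equation}\label{eq:P}
P_0\le\|z^0-\bar z\|^2\quad\text{and}\quad P_l\le(1+16\theta_l)P_{l-1}.
\end{equation}
The $\theta_l$ are summable, so \eqref{eq:tau} gives the result.

\textbf{Proof of (iii):} We have $\lim_nF(z^n)\ge F(\bar z)$ for every $\bar z$. For the second choice this is (ii). For the first, \eqref{eq:P} holds as long as $F(z^n)<F(\bar z)$, while $\tau_l\ge2\tau_{l-1}$ for $l\ge2$.

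By \eqref{eq:gap}, it remains to recall why $\sup F=\alpha$. Let $f_\epsilon$ be the objective of $(P)$ with each $h_i$ replaced by its Moreau envelope of parameter $\epsilon$, and let $x_\epsilon$ minimize it. The envelopes are continuous, so Fenchel duality gives $f_\epsilon(x_\epsilon)=\max_z(F(z)-\frac\epsilon2\|z\|^2)\le\sup F$. As $\epsilon\downarrow0$, the functions $f_\epsilon$ increase to the objective of $(P)$. So the points $x_\epsilon$ stay bounded, and a weak cluster point $\hat x$ satisfies $f_\epsilon(\hat x)\le\sup F$ for every $\epsilon$. Thus $\alpha\le\sup F$.

\textbf{Proof of (iv):} For large $C$ we have $\sigma\tau_l\ge4$. Let $E$ and $E^+$ be the gaps before and after the stage. With $\bar z$ as in (i), \eqref{eq:stage} gives $2\tau_lE^+\le(1+2^{-8})\,2E/\sigma+\tau_lE/4\le\tau_lE$.
\end{proof}

\section{One processor keeps up with every parallel schedule}\label{sec:instance}

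For a given instance, let $G_k$ be the supremum of $F(\bar z)-F(z^0)$ over the endpoints $\bar z$ of all runs of $k$ rounds with $p=r$.

\begin{thm}\label{thm:instance}
(Optimality on every instance) Let $k\ge1$ and $\varepsilon\in(0,1)$. There is a deterministic schedule for one processor, depending only on $r$, $k$ and $\varepsilon$, that on every instance reaches a point $z$ with
\[
F(z)-F(z^0)\ge(1-\varepsilon)G_k
\]
after at most $C\big(k/\varepsilon+r\sqrt{k/\varepsilon}\big)\log^8(2rk/\varepsilon)$ proximal evaluations.
\end{thm}

The speed limit \eqref{eq:speed} confines every competitor to a ball in the norm $\|\cdot\|_1$. We therefore need a rate in that norm.

\begin{thm}\label{thm:l1}
(A rate in $\|\cdot\|_1$) Let $\rho>0$ and $\kappa\ge1$. There is a deterministic schedule for one processor that uses at most $C(\kappa\log^7(2r\kappa)+r\sqrt\kappa\log^4(2r\kappa))$ proximal evaluations and reaches a point $z$ with $F(z)\ge F(\bar z)-\rho^2/\kappa$ for every $\bar z$ such that
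\[
\|\bar z-z^0\|_1\le\rho\quad\text{and}\quad F(\bar z)-F(z^0)\le\rho^2 .
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
Perform one product space iteration from $z^0$, and let $D$ be its increase in $F$. Then $D\le G_k$, and $r\|\Delta\|^2\le2D$ by Proposition \ref{prop:ascent}(a). From \eqref{eq:product} and \eqref{eq:speed} we get $G_k\le D+2\sqrt{rkDG_k}$, so $G_k\le6rkD$. If $D=0$, we are done.

Otherwise, for each $\hat G=2^mD$ with $0\le m\le\lceil\log_2(6rk)\rceil$, run the schedule of Theorem \ref{thm:l1} from $z^0$ with $\rho^2=2k\hat G$ and $\kappa=4k/\varepsilon$. Keep the best result. One of these values satisfies $G_k\le\hat G\le2G_k$. For it, \eqref{eq:speed} shows that the endpoint of every run of $k$ rounds is an admissible $\bar z$, and $\rho^2/\kappa\le\varepsilon G_k$.
\end{proof}

\begin{rem}
(Few active constraints) Suppose the $h_i$ are indicator functions, $z^0=0$ and $z^*\in Z^*$. Any $\rho\ge\|z^*\|_1$ makes $z^*$ admissible, since $\alpha=\frac12\|\sum_iz_i^*\|^2$. Accuracy $\varepsilon\le\rho^2$ then costs $\tilde O(\rho^2/\varepsilon+r\rho/\sqrt\varepsilon)$ projections. Bounds in $\|\cdot\|_1$ are usually obtained from greedy rules that inspect every block at each step \cite{NSLFK15}. The usual bounds for uniform sampling and for the accelerated product space method have leading terms $r\|z^*\|^2/\varepsilon$ and $r^{3/2}\|z^*\|/\sqrt\varepsilon$. If $z^*$ has boundedly many nonzero blocks, $\rho=\|z^*\|_1$ and $\rho^2/\varepsilon=r^2$, these are of order $r^3$ and $r^{5/2}$, while ours is $\tilde O(r^2)$.
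\end{rem}

\subsection{The adaptive schedule}

Replacing $x_0$, $z^0$ and $h_i$ by $x_0/\rho$, $z^0/\rho$ and $\rho^{-2}h_i(\rho\,\cdot)$, we assume $\rho=1$. We use Algorithm \ref{alg:sweep} with $q=2r=2^d$, so $d\ge2$ and $r^{1/d}\le2$.

For $M\in X^r$, let $\|M\|_d=(\sum_i\|M_i\|^d)^{1/d}$. Let $v(M)$ be the gradient of $\frac12\|\cdot\|_d^2$ at $M$, so that $v(M)_i=\|M\|_d^{2-d}\|M_i\|^{d-2}M_i$ and $v(0)=0$. By H\"older's inequality, $\|v(M)\|_1\le2\|M\|_d$, and the second derivative of $\frac12\|\cdot\|_d^2$ in a direction $e$ is at most $(d-1)\|e\|_d^2$ away from the origin. Hence
\begin{equation}\label{eq:smooth}
\|M+e\|_d^2\le\|M\|_d^2+2\ip{v(M)}e+d\|e\|_d^2 .
\end{equation}

\begin{lem}\label{lem:balance}
(Balancing) Any $q$ vectors of norm at most $\omega$ can be ordered deterministically so that $\sum_{I\in\mathcal D_j}\|v(I)\|^2\le2q\omega^2$ for all $j$, in the notation of \eqref{eq:chain}.
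\end{lem}
\begin{proof}
To halve a family of $2m$ vectors, pair them up. Send the members of each pair to opposite halves, in such a way that their difference has nonpositive inner product with the current difference of the two sums. The final difference has squared norm at most $4m\omega^2$. Do this recursively. By the parallelogram law, $A_j=\sum_{I\in\mathcal D_j}\|v(I)\|^2$ satisfies $A_0=0$ and $A_j\le\frac12A_{j-1}+q\omega^2$.
\end{proof}

In the next algorithm, $M_i$ accumulates the difference between the points seen by agent $i$ and the mean points of the sweeps. Agents with large $M_i$ are called more often. The number $\ell_i$ is the distance that $z_i$ has travelled, and $w_i$ is an upper bound on it that sets the mass of the worker. Put
\begin{gather*}
B=20\lceil\log_2(2r\kappa)\rceil,\qquad J=\lceil\log_2(B\kappa)\rceil\le B,\\
t_l=2^{l+26}B^4,\qquad N_l=\big\lceil d^2t_l/r+d^{3/2}\sqrt{t_l}\big\rceil .
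\end{gather*}

\begin{alg}\label{alg:adaptive}
(Adaptive schedule)

01\quad Set $w_i=1/r$ and $\ell_i=0$ for all $i$.

02\quad For stages $l=1,\dots,J$

03\qquad Set $M=0$, and repeat lines 04--10 $N_l$ times.

04\qquad\quad Let $v=v(M)$. Choose integers $\nu_i\ge1$ with sum $2r$ and $\|v_i\|/\nu_i\le\|v\|_1/r$.

05\qquad\quad Take $\nu_i$ copies of each $v_i/\nu_i$ and order them by Lemma \ref{lem:balance}. Let $i(s)$ be the agent whose copy is in place $s$.

06\qquad\quad Perform a sweep. In step $s$, with $i=i(s)$:

07\qquad\qquad Agent $i$ makes a proximal move on a worker of mass $\lambda$, where $\frac1\lambda=\frac1{\mu_0}+\frac{\nu_iN_l}{2^lw_i}$.

08\qquad\qquad If $\ell_i+\|\Delta\|>w_i$, undo the move, double $w_i$, and return to line 07.

09\qquad\qquad Add $\|\Delta\|$ to $\ell_i$. Merge the worker back, and call the point of the carrier $c_s$.

10\qquad\quad After the sweep, add $e$ to $M$, where $e_i=\frac1{\nu_i}\sum_{s:i(s)=i}(c_s-\bar u)$.

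11\quad End for

Stop early if, right after line 07, the sum of $\|\Delta\|^2/\lambda$ over all moves not undone is at least $2$.
\end{alg}

For line 04 with $v\ne0$, take $\nu_i=1+\lfloor r\|v_i\|/\|v\|_1\rfloor$ and distribute the remaining places arbitrarily.

\subsection{Proof of Theorem \ref{thm:l1}}

\begin{prop}\label{prop:cancel2}
(Cancellation for each agent) Consider a completed stage with $N=N_l$ sweeps in which $F$ increases by $D$, and let $\eta=\sqrt{D/t_l}$. Throughout the stage, $\|c_s-\bar u\|\le8N\eta$ and $\max_i\|M_i\|\le50N\eta$.
\end{prop}
\begin{proof}
Consider a sweep that increases $F$ by $D'$, and let $\Delta_s$ be the move kept in step $s$. We have $c_s=u_s-\Delta_s/\mu_0$ and $\lambda<\mu_0$. So \eqref{eq:gain} gives $V\le2D'$ and $\sum_s\|c_s-u_s\|^2\le4D'$. By Proposition \ref{prop:chain},
\[
\|c_s-\bar u\|\le8d\sqrt{D'},\quad\text{and hence}\quad\|e\|_d\le16d\sqrt{D'} .
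\]
The first claim follows because $d\sqrt{t_l}\le N$.

The vectors ordered in line 05 have norm at most $\omega=2\|M\|_d/r$. Write $c_s-\bar u=(u_s-\bar u)+(c_s-u_s)$, and apply \eqref{eq:chain} and Lemma \ref{lem:balance} to the first part. We obtain
\[
\ip ve=\sum_s\Big\langle\frac{v_{i(s)}}{\nu_{i(s)}},c_s-\bar u\Big\rangle\le(4d+2)\,\omega\sqrt{qD'}\le15d\,\|M\|_d\sqrt{D'/r}.
\]
Let $A$ be the largest value of $\|M\|_d$ in the stage. Summing \eqref{eq:smooth} gives $A^2\le30dA\sqrt{ND/r}+256d^3D$. So $A\le30d\sqrt{ND/r}+16d^{3/2}\sqrt D\le46N\eta$, by the choice of $N_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l1}]
\textbf{Step 1: The cost.} At most $T=2r\sum_lN_l\le C(B^7\kappa+B^4r\sqrt\kappa)$ moves are kept. Whenever line 08 is reached, the stopping rule and the Cauchy--Schwarz inequality give $\ell_i+\|\Delta\|\le\sqrt{2T}$. So each $w_i$ is doubled at most $CB$ times, and the cost is as stated.

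If the algorithm stops early, then $F(z)\ge F(z^0)+1\ge F(\bar z)$ by Proposition \ref{prop:ascent}(a). Assume it does not. Let $E_l$ be the value of $F(\bar z)-F$ after stage $l$, with $E_0=F(\bar z)-F(z^0)$, and let $D_l=E_{l-1}-E_l$. We may assume $E_J>0$, so that $0\le D_l\le E_{l-1}\le1$.

\textbf{Step 2: The numbers $w_i$.} Suppose masses $\lambda<\lambda'$ give moves $\Delta$ and $\Delta'$ from the same $z_i$ and the same point. Monotonicity of $\partial h_i^*$ in \eqref{eq:prox} and the Cauchy--Schwarz inequality give
\[
(\|\Delta\|-\|\Delta'\|)(\|\Delta\|/\lambda-\|\Delta'\|/\lambda')\le0 .
\]
Hence $\|\Delta\|\le\|\Delta'\|$. A kept move is thus at least as long as the moves undone in the same step. It follows that after every step,
\begin{equation}\label{eq:w}
\ell_i\le w_i\le\max\{1/r,2\ell_i\}.
\end{equation}

Next, list the kept moves of agent $i$ up to any given time. Let $\zeta$ be the value of $z_i$ after a move $\Delta$, and let $w$ be the value of $w_i$ used for it. We claim that
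\begin{equation}\label{eq:self}
-\sum\frac1w\ip\Delta{\zeta-\bar z_i}\le\big(1+\log_2(rw_i)\big)\|z_i^0-\bar z_i\| .
\end{equation}
Indeed, $2\ip\Delta{\zeta-z_i^0}\ge\|\zeta-z_i^0\|^2-\|\zeta-\Delta-z_i^0\|^2$. The weights $1/w$ are nonincreasing, so summation by parts gives $\sum\frac1w\ip\Delta{\zeta-z_i^0}\ge0$. By \eqref{eq:w}, the moves that use one value of $w$ have total length at most $w$. So $\sum\|\Delta\|/w\le1+\log_2(rw_i)$, and \eqref{eq:self} follows.

\textbf{Step 3: One stage.} Consider a sweep of stage $m$ that ends at $z^+$. Write $\Delta_s,\zeta_s,w_s$ for the data of the move kept in step $s$, and put
\[
g_s=c_s-\bar u,\qquad\gamma_s=\frac{2^mw_s}{\nu_{i(s)}N_m}.
\]
By \eqref{eq:prox} and line 07, $c_s-\Delta_s/\gamma_s\in\partial h_{i(s)}^*(\zeta_s)$. Fix $s$, let $i=i(s)$, and let $s'$ range over the later steps of agent $i$ in this sweep. Adding the subgradient inequalities at $\zeta_s$ and at all $\zeta_{s'}$ gives
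\begin{align*}
&h_i^*(z_i^+)-h_i^*(\bar z_i)-\ip{\bar u}{z_i^+-\bar z_i}\\
&\qquad\le\ip{g_s-\Delta_s/\gamma_s}{\zeta_s-\bar z_i}+\sum_{s'}\ip{g_{s'}-\Delta_{s'}/\gamma_{s'}}{\Delta_{s'}}\\
&\qquad\le-\frac1{\gamma_s}\ip{\Delta_s}{\zeta_s-\bar z_i}+\ip{g_s}{z_i^+-\bar z_i}+\sum_{s'}\ip{g_{s'}-g_s}{\Delta_{s'}} .
\end{align*}
Average over the $\nu_i$ steps of agent $i$, and sum over $i$. Let $\eta=\sqrt{D_m/t_m}$. By \eqref{eq:basic} with $c=\bar u$ and Propositions \ref{prop:chain} and \ref{prop:cancel2},
\begin{multline}\label{eq:sweep2}
E_m\le F(\bar z)-F(z^+)\le-\frac{N_m}{2^m}\sum_s\frac1{w_s}\ip{\Delta_s}{\zeta_s-\bar z_{i(s)}}\\
+\ip e{z^+-\bar z}+16N_m\eta\sum_s\|\Delta_s\|+32V .
\end{multline}

Fix $l\ge m$, and let $\ell$ be the value of $\sum_i\ell_i$ after stage $l$. We sum the last three terms of \eqref{eq:sweep2} over stage $m$. Each tail sum of the vectors $e$ is a difference of two values of $M$, so its blocks have norm at most $100N_m\eta$. Summation by parts as in Proposition \ref{prop:stage}, together with $\|z^0-\bar z\|_1\le1$, bounds the first sum by $100N_m\eta(1+\ell)$. The second is at most $16N_m\eta\ell$. The third is at most $64D_m\le64\sqrt{D_m}\le64N_m\eta$. Multiplying by $2^m/N_m$ and using the definition of $t_m$, we get
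\begin{equation}\label{eq:stage2}
2^mE_m\le-\sum\frac1w\ip\Delta{\zeta-\bar z_i}+\frac{180}{2^{13}B^2}(1+\ell)\sqrt{2^mD_m},
\end{equation}
where the sum is over all kept moves of stage $m$, and $i$ is the agent making the move.

\textbf{Step 4: Induction.} We show that $S_l:=\sum_{m=0}^l2^mE_m\le B$ for all $l\le J$. We have $S_0\le1$. Suppose $S_{l-1}\le B$. Since $D_m\le E_{m-1}$ and $l\le B$,
\[
U:=\sum_{m=1}^l\sqrt{2^mD_m}\le\sqrt{2lS_{l-1}}\le\sqrt2\,B .
\]
Let $W\ge1$ be the value of $\sum_iw_i$ after stage $l$. Over stage $m$, we have $\sum\gamma_s\le2^mW$. Also $\sum\|\Delta_s\|^2/\gamma_s\le2D_m$ by \eqref{eq:gain}, because $1/\gamma_s\le1/\lambda$. Therefore $\ell\le\sqrt{2W}\,U\le2B\sqrt W$. By \eqref{eq:w}, $W\le1+2\ell$, so $\sqrt W\le4B+1$. As $B\ge40$, this gives
\[
1+\ell\le9B^2\quad\text{and}\quad1+\log_2(rW)\le B/20+\log_2(17B^2)\le B/2-1 .
\]
Now sum \eqref{eq:stage2} over $m=1,\dots,l$ and apply \eqref{eq:self} to each agent:
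\[
S_l\le1+\Big(\frac B2-1\Big)+\frac{180}{2^{13}B^2}\cdot9B^2\cdot\sqrt2\,B\le B .
\]
This completes the induction, and $E_J\le2^{-J}B\le1/\kappa$.
\end{proof}

\section{The bounds are sharp up to logarithms}\label{sec:lower}

In this section, $z^0=0$ and $h_i$ is the indicator function of a subspace $Y_i$ of a Euclidean space. Let $Q_i$ be the projection onto $Y_i^\perp$, and let $\sigma$ be the least positive eigenvalue of $\sum_iQ_i$. The domain of $F$ is $\prod_iY_i^\perp$. On it, the map $z\mapsto\sum_iz_i$ has least positive singular value $\sqrt\sigma$. Hence
\begin{equation}\label{eq:subspace}
\alpha-F(z)=\tfrac12\|x(z)-x^*\|^2\ge\tfrac\sigma2\dist(z,Z^*)^2,\quad\text{and}\quad R^2\le2E_0/\sigma,
\end{equation}
where $E_0=\alpha-F(0)$.

\begin{thm}\label{thm:lower}
(Lower bounds)
\begin{enumerate}
\item[(i)] For each $k\ge1$, there is an instance in $\mathbb R^2$ with $\sigma=r/(4k)$ on which every run of at most $k$ rounds, for any $p$, ends with $\alpha-F(z)\ge E_0/4$.
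\item[(ii)] For each deterministic schedule and each $n\ge1$, there is an instance in $\mathbb R^{6n}$ with $\sigma\ge r/(32n^2)$ on which $\alpha-F(z)\ge E_0/6$ during the first $nr$ proximal evaluations.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of (i):} Let $x_0=(1,0)$ and $\sin\varphi=1/(2\sqrt k)$. Give half of the agents the line with normal $(\sin\varphi,\cos\varphi)$, and the rest the line with normal $(\sin\varphi,-\cos\varphi)$. Then $x^*=0$, $E_0=\frac12$ and $\sigma=r\sin^2\varphi$. By \eqref{eq:speed}, $\|z\|_1\le\sqrt k$. Each $z_i$ is a multiple of its normal, so the first coordinate of $x(z)$ is at least $1-\sqrt k\sin\varphi=\frac12$.

\textbf{Proof of (ii):} Let $K=2n$, and let $x_0\in\mathbb R^{3K}$ consist of $K$ ones followed by $2K$ zeros. For $1\le m<3K$, \emph{link} $m$ is the equation $x^{(m)}=x^{(m+1)}$ between two coordinates. Each $Y_i$ is defined by the links that agent $i$ owns. Let $X_m$ be the span of the first $m$ coordinate vectors. If agent $i$ does not own link $m$, the projection onto $Y_i$ maps $X_m$ into itself, and its restriction to $X_m$ depends only on the links below $m$.

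Divide the first $nr$ evaluations into $K$ consecutive batches of size $r/2$. Give link $K+t-1$ to the agents not called in batch $t$, for $t=1,\dots,K$. Give all other links to everybody. By induction on $t$, all points and dual variables stay in $X_{K+t-1}$ during batch $t$, and the answers in that batch depend only on links assigned earlier. The construction is therefore consistent even for an adaptive schedule.

Every link has at least $r/2$ owners, so $x^*=(\frac13,\dots,\frac13)$ and $\|x_0-x^*\|^2=2K/3$. The last $K$ coordinates of $x(z)$ vanish, so $\|x(z)-x^*\|^2\ge K/9$.

It remains to bound $\sigma$. Across a link owned by agent $i$, the vectors $x$ and $Q_ix$ have the same difference. So the squares of these differences sum to at most $4\|Q_ix\|^2$. For $x$ orthogonal to the constants, the spectral gap of the path gives
\[
\sum_i\|Q_ix\|^2\ge\frac r8\sum_m\big(x^{(m)}-x^{(m+1)}\big)^2\ge\frac r2\sin^2\Big(\frac\pi{6K}\Big)\|x\|^2\ge\frac r{8K^2}\|x\|^2 .\qedhere
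\]
\end{proof}

Take $k=nr/p$ in (i) and use \eqref{eq:subspace}. For every deterministic schedule with $p$ processors, one of the two instances satisfies, after $nr/p$ rounds,
\[
\tfrac12\|x(z)-x^*\|^2=\alpha-F(z)\ge\frac1{768}\Big(\frac r{n^2}+\frac pn\Big)R^2 .
\]
So Theorem \ref{thm:fixed}(i) is optimal up to a constant for $n\le r/(pd^2)$, and up to a factor $O(\log^2(r/p))$ for all $n$. The term $p/n$ applies to randomized schedules too.

The same instances show that both terms in Theorem \ref{thm:instance} are needed. Summing \eqref{eq:product} shows that $k'$ product space iterations leave a gap of at most $rE_0/(\sigma k')$. Hence $G_{k'}\ge\frac{11}{12}E_0$ for $k'=48k$ in (i) and for $k'=384n^2$ in (ii). Since $(\frac{11}{12})^2>\frac56$, a deterministic schedule for one processor that always gains $\frac{11}{12}G_{k'}$ needs $\Omega(k'+r\sqrt{k'})$ evaluations when $k'\ge384$.

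\begin{rem}
(What remains open) We do not know whether the factor $\log^2(r/p)$ in Theorem \ref{thm:fixed} is necessary. Our lower bounds do not cover the blocks with several functions $h_i$ that \cite{Pan17} also permits, since \eqref{eq:speed} can fail for them. We have also counted only proximal evaluations, and have not charged for communication.
\end{rem}

\end{document}
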